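# Streaming PCA with Many Missing Entries in Arbitrary Order: A Tight Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-pass PCA from randomly erased samples needs only near-linear memory when the samples arrive in the order in which they were drawn. We determine the memory needed when the same erased samples may be sorted first. We use the rank-one spiked covariance model in dimension $p$, with constant signal strength, a sign-valued latent variable and Gaussian noise. Each entry is observed with probability $\delta\in[1/p,\,1/\log p]$, and the target error is $\epsilon\le 1/200$. Let $n_\star=p/(\delta^2\epsilon^2)$. For every polynomially bounded sample size $n\ge n_\star\log^6p$, the optimal number of bits is, up to logarithmic factors,
$$p+n_\star\min\{1,\;p^2/n\}.$$
When $n\le p^2$, the memory must therefore be as large as the *sample* complexity of the unsorted problem, and extra samples do not reduce it. The lower bound holds for all one-pass algorithms, for incoherent spikes, and for orders consisting of $O(\log p)$ stationary phases. An explicit algorithm attains it.

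**Keywords:** PCA, erasures, streaming, arrival order, memory lower bounds

## 1. INTRODUCTION

Mitliagkas, Caramanis and Jain [1] study PCA on a stream of vectors with most entries erased. For constant signal and noise levels, they report that a block power method reaches error $\epsilon$ with $\tilde O(p/\delta^2\epsilon^2)$ samples and $O(p)$ stored numbers per component. The erasure rate enters the sample bound, but not the memory bound.

Their guarantee assumes that samples arrive in the order drawn, and their gas sensor experiment shuffles the data before streaming it. Stored records are often sorted or clustered, however, and an algorithm with little memory cannot shuffle them. We ask how much of the guarantee survives if the data come exactly from the model and only the order is changed. Reordering costs a batch algorithm nothing.

The answer depends polynomially on the erasure rate. An erased sample says so little about the spike that sorting can make part of the stream appear to contain about $\delta^{-2}$ different spikes. The rest of the stream then cancels all but one, and the algorithm must remember them all until this happens.

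**Our contributions.** The following statements hold up to logarithmic factors, in the rank-one model and parameter range of Section 2.

- **Memory Complexity.** With $n_\star\le n\le p^2$ samples, every algorithm that works in all orders needs $p/(\delta^2\epsilon^2)$ bits. For $\delta=p^{-1/2}$ and constant $\epsilon$, this is the size of the whole covariance matrix.
- **Sample Complexity.** Beyond $n=p^2$, the required memory decays as $1/n$. If $\delta\epsilon$ is polynomially small, near-linear memory needs $p^2/(\delta^2\epsilon^2)$ samples. This is $p$ times the number used in [1].
- **Algorithm.** Both bounds are attained. For $n\le p^2$ we use a norm-preserving cascade of power updates, and for larger $n$ a linear sketch.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a scalar random variable. Logarithms are natural and $L=\log p$. A quantity is *negligible* if it is $p^{-\omega(1)}$.

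## 2. PROBLEM FORMULATION

**System Model.** The complete samples are
$$x_t=z_tu+w_t,\qquad z_t\sim\mathrm{Unif}\{\pm1\},\qquad w_t\sim N(0,I_p),\qquad 1\le\|u\|\le2,$$
with all $z_t,w_t$ independent. Each coordinate enters the observed set $\Omega_t$ independently with probability $\delta$. The erased sample $y_t$ equals $x_t$ on $\Omega_t$ and is zero elsewhere. Its law is $P_u$, and $P_0$ is the law for $u=0$. This is the model of [1] with one component and Gaussian noise.

Set
$$n_\star=\frac{p}{\delta^2\epsilon^2},\qquad s_\star=p+n_\star\min\Big\{1,\frac{p^2}{n}\Big\}.$$
Throughout, $\alpha$ is a fixed constant, $p$ is sufficiently large, and
$$1/p\le\delta\le1/L,\qquad 0<\epsilon\le1/200,\qquad n_\star\le n\le p^\alpha. \tag{1}$$
Constants $c,C>0$ depend only on $\alpha$.

**Objective and Metric.** An *$s$-bit algorithm* keeps one of $2^s$ states between samples. Its update may depend arbitrarily on the state, the time, the exact current sample and a free random string. Its output, a unit vector $\hat u$, depends on the final state and that string. As in [1], $\mathrm{dist}(\hat u,u)$ is the sine of the angle between the two vectors.

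An *ordering rule* is a possibly randomized map from $(y_1,\dots,y_n)$ to a permutation. It does not see the algorithm's random string. An algorithm is *order-robust* if, for every $u$ and every ordering rule, $\mathrm{dist}(\hat u,u)\le\epsilon$ with probability at least $2/3$.

The order may thus depend on the observed entries. We make no tightness claim for orders chosen independently of the erasures, or for several components.

## 3. RELATED WORK

### 3.1 Independent Streams

The method of [1] uses Lounici's unbiased covariance estimator [2]. Later analyses of Oja's rule [3, 4, 5] allow general independent matrix updates. Applied to that estimator, they also give $\tilde O(n_\star)$ samples and $\tilde O(p)$ memory in the original order. Memory–sample lower bounds for independent streams are known for sparse PCA [6], where the difficulty is to locate the support.

### 3.2 Arbitrary Streams

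The closest work is by Price and Xun [7], on complete worst-case data with eigenvalue ratio $R$. They obtain near-linear memory when $R\gtrsim\log n\log p$. They also prove that $\Omega(p^2/R^3)$ bits are needed for squared error $O(1/R^2)$, and $\Omega(p^2/R^2)$ bits for mergeable summaries. The latter proof hides a vector among decoys, as ours does. Kacham and Woodruff [8] treat worst-case data in random order.

The hard inputs in these papers are designed datasets. Our adversary receives a sample from the spiked model and can only permute it. In this model $R$ is constant, so the arbitrary-order guarantee of [7] does not apply, and the guarantee of Frequent Directions [9] requires quadratic memory. We know of no earlier nontrivial memory lower bound for reordered samples from this model.

For $n\ge p^2$, our theorem shows that no algorithm substantially beats a linear sketch. This recalls the linear-sketch equivalence of Li, Nguyen and Woodruff [10], although our streams have no deletions.

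### 3.3 Tools

Bounding the Fisher information of a short message follows Barnes, Han and Özgür [11]. We also use chaining, decoupling, the Maurey–Pisier interpolation [12], and a form of Zhou's sparse Hanson–Wright inequality [13]. The algorithm ends with a standard randomized range finder [14]. Its cascade is a relative of Oja's rule, with an auxiliary index as in a quantum walk.

## 4. ALGORITHM

Number the samples in order of arrival, and put
$$A_t=\frac{y_ty_t^\top-\mathrm{diag}(y_ty_t^\top)}{n\delta^2},\qquad S=\sum_tA_t,\qquad D=\frac1{n\delta}\sum_t\mathrm{diag}(y_ty_t^\top)-I.$$
Then $S+D$ is an unbiased estimate of $uu^\top$. Its error is small in spectral norm, but a sketch also pays for the Frobenius error. We reduce the latter by subtracting a matrix $W$ of small spectral norm.

Let $m=2\lceil L\rceil$, $\kappa=m/2+1$ and $\eta=C_1m^2/\epsilon$. Consider $p\times p$ matrices $V^0,\dots,V^m$, initially $I,0,\dots,0$. For each sample, run the following flow for one unit of time:
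$$\dot V^j=\eta A_t\,(V^{j-1}-V^{j+1}),\qquad V^{-1}=V^{m+1}=0. \tag{2}$$
Define $W=\eta^{-1}\sum_{i=1}^{m/2}i\,V^{2i-1}$. The flow is linear, so it can be run on the thin matrices $V^jG$.

**Algorithm 1**

1. If $n\le p^2$, set $k=\lceil C_2L^3/(\delta\epsilon)^2\rceil$. Otherwise set $k=\lceil C_2(1+p^2/(n\delta^2\epsilon^2))\rceil$.
2. Draw $G\in\mathbb R^{p\times k}$ with independent standard Gaussian entries.
3. Maintain $SG$ and $D$. If $n\le p^2$, also maintain $V^0G,\dots,V^mG$ by (2). Otherwise take $W=0$.
4. Return the top left singular vector of $(S-W+D)G$.

The generator of (2) is antisymmetric, so the flow is orthogonal. Hence, in every order,
$$\|V^j\|\le1,\qquad \|W\|\le m^2/\eta=\epsilon/C_1. \tag{3}$$
The sum of the even-indexed blocks is conserved and equals $I$. Summation by parts then gives $\dot W=A_t(I-\kappa V^m)$. If $H$ is the running value of $S-W$, it follows that
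$$\dot H=\kappa A_tV^m,\qquad H_0=0. \tag{4}$$
Thus only what reaches the last block contributes to $H$.

## 5. MEMORY ANALYSIS

**Theorem 1.** *Assume (1).*

*(a) Every order-robust algorithm uses $s\ge cL^{-12}s_\star$ bits. This holds even if it need only succeed when $\|u\|_\infty\le C\sqrt{L/p}$.*

*(b) If $n\ge L^6n_\star$ and $C_1,C_2$ are sufficiently large constants, Algorithm 1 is order-robust and uses $s\le CL^5s_\star$ bits.*

We state the main lemmas and deduce the theorem here. Their proofs are in the appendix.

### 5.1 Lower Bound

A single list of decoys is not enough. The samples that cancel the decoys also reveal them, and with large $n$ they reveal them accurately. We therefore use a list at every scale of accuracy. Earlier phases carry finer corrections for longer lists.

**Likelihood ratios.** Let $h_i(b)=\exp(by_i-b^2/2)$ if $i\in\Omega$, and $h_i(b)=1$ otherwise. For $v\in\mathbb R^p$, define
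$$R_v=\prod_ih_i(v_i)-1-\sum_i\big(h_i(v_i)-1\big),\qquad f_v=\tfrac12(R_v+R_{-v}).$$
Then
$$\frac{dP_v}{dP_0}=e^{-\|v_\Omega\|^2/2}\cosh\langle v,y\rangle=1+e_v+f_v, \tag{5}$$
where $e_v=\frac12\sum_i(h_i(v_i)+h_i(-v_i)-2)$. Both $e_v$ and $f_v$ have mean zero under $P_0$. The function $e_v$ depends on $v$ only through the magnitudes $|v_i|$. All densities below are relative to $P_0$, and $\mathbb E_0$ denotes expectation over $y\sim P_0$.

**Candidates.** Let $d=\lfloor p/2\rfloor$ and $\tau=100\epsilon/\sqrt d$. Let $\nu$ be the law of $(a,\tau\theta)$, where $a$ is uniform on $\{\pm(p-d)^{-1/2}\}^{p-d}$ and $\theta\sim N(0,I_d)$ is independent. Set
$$K=\lceil2\log_2p\rceil+1,\qquad N_1=\lfloor(\delta\epsilon)^{-2}L^{-10}\rfloor,\qquad N_j=4^{j-1}N_1,$$
and suppose for now that $N_1\ge1$.

For each $\ell\in[N_K]$, independently draw $a_\ell$ as above and standard Gaussian vectors $g_{\ell,0},\dots,g_{\ell,K}\in\mathbb R^d$. With $\gamma_j=2^{1-j}$ and $\rho_j=(1-\gamma_j^2)^{1/2}$, put
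$$\theta_\ell^0=g_{\ell,0},\qquad \theta_\ell^j=\rho_j\theta_\ell^{j-1}+\gamma_jg_{\ell,j},\qquad u_\ell^j=(a_\ell,\tau\theta_\ell^j),\qquad f_\ell^j=f_{u_\ell^j}.$$
Each $u_\ell^j$ has law $\nu$. Draw nested lists
$$[N_K]=\mathcal L_K\supset\dots\supset\mathcal L_1\supset\mathcal L_0=\{J\},$$
each uniformly within the previous one, with $|\mathcal L_j|=N_j$ for $j\ge1$. The true spike is $u=u_J^K$. Write $\Xi$ for all these random choices.

**Phases.** Define
$$F_j=\sum_{\ell\in\mathcal L_j}(f_\ell^j-f_\ell^{j-1}),\qquad \Delta=\sum_{j=1}^K\ \sum_{\ell\in\mathcal L_j\setminus\mathcal L_{j-1}}(f_\ell^K-f_\ell^{j-1}).$$
Telescoping gives $\sum_jF_j=f_u-f_J^0+\Delta$. With $\tilde\mu_0=1+\frac43(e_u+f_J^0-\Delta)$, we obtain the exact identity
$$\frac{dP_u}{dP_0}=\frac34\,\tilde\mu_0+\frac1{4K}\sum_{j=1}^K(1+4KF_j). \tag{6}$$

To make the terms densities, fix a smooth 1-Lipschitz function $\chi$ with $|\chi|\le1/4$ and $\chi(x)=x$ on $[-1/8,1/8]$. Let
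$$\mu_j=1+\chi(4KF_j)-\mathbb E_0\chi(4KF_j)\quad(j\ge1),\qquad \mu_0=\frac{(\tilde\mu_0)_+}{\mathbb E_0(\tilde\mu_0)_+}.$$
The next lemma shows that the clipping is almost never active. This is where erasures allow long lists.

**Lemma 2.** *Let $q=\lceil L\rceil$, and let $y\sim P_0$ be independent of $\Xi$ and of $v\sim\nu$. Then*
$$(\mathbb E\|\nabla_vf_v(y)\|^q)^{1/q}\le CL^2\delta\sqrt p,\qquad \|F_j(y)\|_q\le CL^{-2}.$$
*In particular, $\Pr(|4KF_j(y)|>1/8)$ is negligible.*

**Lemma 3.** *Suppose an order-robust $s$-bit algorithm exists. Then there are lengths $n_K,\dots,n_0$ summing to $n$ and a deterministic $s$-bit algorithm with the following property. Draw $\Xi$ and present phases $K,K-1,\dots,0$, where phase $j$ consists of $n_j$ independent samples from $\mu_j$. Then $\mathrm{dist}(\hat u,u)\le\epsilon$ with probability at least $0.65$.*

**Information in the memory.** Fix this algorithm and let $M_j$ be its state after phase $j$. Put $c_i=\gamma_i\prod_{i'>i}\rho_{i'}$ and $r_{\ell,j}=\sum_{i\ge j}c_ig_{\ell,i}$. Then
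$$\theta_\ell^K=\Big(\prod_{i\ge j}\rho_i\Big)\theta_\ell^{j-1}+r_{\ell,j},\qquad r_{\ell,1}=\theta_\ell^K.$$

For $j\ge1$, let $\mathcal C_j$ consist of:

- the lists $\mathcal L_K,\dots,\mathcal L_j$ and all the $a_\ell$;
- for each $\ell$, the vectors $g_{\ell,0},\dots,g_{\ell,i-1},r_{\ell,i}$, where $i=\min\{i'\ge j:\ell\in\mathcal L_{i'}\}$.

Let $\pi_j(\cdot\mid\mathcal C_j)$ be the conditional law of $M_j$. Its Fisher information per surviving candidate is
$$\Phi_j=\frac1{N_j}\,\mathbb E\sum_{\ell\in\mathcal L_j}\big\|\nabla_{r_{\ell,j}}\log\pi_j(M_j\mid\mathcal C_j)\big\|^2.$$

Sampling noise limits this quantity in the first phase. Each later phase can increase it only slightly, but success requires it to be large at the end.

**Lemma 4.** $\Phi_K\le CL^7s\,n\delta^2\epsilon^2/p^2+1$.

**Lemma 5.** *For $1\le j<K$, $\ \sqrt{\Phi_j}\le\sqrt{\Phi_{j+1}}+\sqrt{12s/N_1}$.*

**Lemma 6.** $\Phi_1\ge d/10$.

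*Proof of Theorem 1(a).* First let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a fixed output succeeds with probability at most $2e^{-p/8}$. For each random string there are at most $2^s$ outputs, so $s\ge cp$. This proves the claim when $N_1=0$.

Otherwise, Lemmas 4–6 give
$$\frac d{10}\le2\Phi_K+\frac{24K^2s}{N_1}\le CL^{12}s\,\delta^2\epsilon^2\Big(1+\frac n{p^2}\Big)+2.$$
Rearranging and using $s\ge cp$ proves the bound. A spike from $\nu$ satisfies $\|u\|_\infty\le C\sqrt{L/p}$ with probability $1-o(1)$, so correctness on such spikes suffices in Lemma 3. ∎

### 5.2 Upper Bound

The following bound holds for all orders at once and has no polynomial dependence on $p$.

**Lemma 7.** *Let $n\ge L^6n_\star$. With probability $1-o(1)$ over the sample, for every permutation the final matrix $H=S-W$ satisfies $\|H\|_F^2\le CL^3/\delta^2$.*

*Proof of Theorem 1(b).* Let $E=S-W+D-uu^\top$. By Fact D below and (3), $\|E\|\le2\epsilon/C_1$ with probability $1-o(1)$.

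Computing entrywise second moments gives
$$\mathbb E\|D\|_F^2\le C,\qquad \mathbb E\|S+D-uu^\top\|_F^2\le Cp^2/(n\delta^2).$$
Apply Markov's inequality, and Lemma 7 when $n\le p^2$. With probability at least $0.9$, in all orders,
$$\|E\|_F^2\le CL^3/\delta^2\quad(n\le p^2),\qquad \|E\|_F^2\le Cp^2/(n\delta^2)\quad(n>p^2).$$

The matrix $G$ is independent of $E$. By Fact E and the choice of $k$, with probability at least $0.9$ we have $\|EG\|\le\epsilon\sqrt k/8$ and $\|G^\top u\|\ge\sqrt k/2$. The sketch $u(G^\top u)^\top+EG$ then has top singular value at least $\sqrt k/4$. Its projection orthogonal to $u$ has norm at most $\|EG\|$. Hence $\mathrm{dist}(\hat u,u)\le\epsilon/2$.

The algorithm stores $O(Lpk)$ numbers when $n\le p^2$, and $O(pk)$ otherwise. With probability $1-o(1)$ they all stay polynomially bounded. Every update is orthogonal or additive, so rounding errors only add up. Rounding to $O(L)$ bits after each sample therefore changes the sketch by at most $\epsilon\sqrt k/100$, which keeps the error below $\epsilon$. ∎

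## APPENDIX

## A. PRELIMINARIES

**Fact A.** Let $M$ take at most $2^s$ values.

(i) If $Z$ is a standard Gaussian vector, then $\mathbb E\|\mathbb E[Z\mid M]\|^2\le2s$.

(ii) If the $\xi_i$ are independent, $|\psi|\le b$ and $\mathbb E\psi(\xi_i)=0$, then $\mathbb E\sum_i\mathbb E[\psi(\xi_i)\mid M]^2\le2b^2s$.

Part (i) follows from $\mathrm{KL}(Q\,\|\,N(0,I))\ge\frac12\|\mathbb E_QZ\|^2$. Part (ii) follows from Pinsker's inequality and $\sum_iI(\xi_i;M)\le s$.

**Fact B** (logarithmic Sobolev inequality [15]). For standard Gaussian $\theta$ and positive $C^1$ functions $\pi$,
$$\mathbb E\,\pi\log(\pi/\mathbb E\pi)\le\tfrac12\mathbb E[\|\nabla\pi\|^2/\pi].$$

**Fact C** [16]. Independent positive semidefinite $N\times N$ matrices $T_t$ satisfy
$$\mathbb E\Big\|\sum_tT_t\Big\|\le2\Big\|\sum_t\mathbb ET_t\Big\|+C\log(2N)\,\mathbb E\max_t\|T_t\|.$$

**Fact D** ([2, Proposition 3], specialized to our model). With probability at least $1-1/p$,
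$$\|S+D-uu^\top\|\le C\max\Big\{\sqrt{\frac{pL}{n\delta^2}},\ \frac{pL^2}{n\delta^2}\Big\}.$$

**Fact E** [14, Proposition 10.1]. For a fixed matrix $E$ and a standard Gaussian $p\times k$ matrix $G$, $\ \mathbb E\|EG\|\le\sqrt k\,\|E\|+\|E\|_F$.

## B. PROOFS FOR THE LOWER BOUND

The coordinates of $v\sim\nu$ are independent and symmetric, and
$$\mathbb Ee^{\lambda v_i^2}\le1+C\lambda/p\qquad(0\le\lambda\le cp). \tag{7}$$
We also use
$$\partial_iR_v=h_i'(v_i)(\Pi_i-1),\qquad \Pi_i=\prod_{j\ne i}h_j(v_j), \tag{8}$$
where $h_i'(b)=\mathbf 1_{i\in\Omega}\,\psi_b(y_i)$ and $\psi_b(\xi)=(\xi-b)e^{b\xi-b^2/2}$.

For $j\ge1$ we have $1/2\le\mu_j\le3/2$. The set of states of positive probability after phase $j$ therefore does not depend on $\Xi$, and we discard all other states. By (8), $\mathbb E_0|\partial_if_v|\le2$ for every $v$. Thus $\pi_K$, and inductively each $\pi_j$, has a bounded continuous gradient in the variables that we differentiate. This justifies differentiating under the integrals below.

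*Proof of Lemma 2.* By (8),
$$\|\nabla R_v\|\le|\Omega|^{1/2}\max_i|h_i'(v_i)|\,\max_i|\Pi_i-1|.$$
Apply Hölder's inequality with exponent $3q$ to each factor. A maximum over $p$ indices costs at most $p^{1/(3q)}\le e$. Since $\delta p\ge1$, the first factor has norm at most $C\sqrt{L\delta p}$. By (7), the second has norm at most $C\sqrt L$.

For the third, let $b=\sum_{j\in\Omega\setminus\{i\}}v_j^2$. Given $v$ and $\Omega$, $\log\Pi_i\sim N(-b/2,b)$. By (7), $\mathbb Ee^{\lambda b}\le e^{C\delta\lambda}$ for $\lambda\le cp$.

- Taking $\lambda$ of order $q^2$ gives $\|\Pi_i\|_{6q}\le e^{C\delta q}\le C$, because $\delta\le1/L$.
- Taking $\lambda=c/\delta$ gives $\|b\|_{6q}\le CL\delta$, and hence $\|\log\Pi_i\|_{6q}\le CL\sqrt\delta$.

As $|e^x-1|\le|x|(1+e^x)$, we get $\|\Pi_i-1\|_{3q}\le CL\sqrt\delta$. Multiplying the three bounds and using the symmetry of $\nu$ proves the first claim.

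Next, join $\theta_\ell^{j-1}$ to $\theta_\ell^j$ by the arc $\cos\omega\,\theta_\ell^{j-1}+\sin\omega\,g_{\ell,j}$, for $0\le\omega\le\arcsin\gamma_j$. At each point, position and velocity are independent standard Gaussians. Therefore
$$\|f_\ell^j-f_\ell^{j-1}\|_q\le C\gamma_j\tau\sqrt q\cdot L^2\delta\sqrt p.$$
The pair $(\theta_\ell^{j-1},\theta_\ell^j)$ is exchangeable. Given $y$ and the lists, the summands of $F_j$ are thus independent and symmetric. The Khintchine and Minkowski inequalities give
$$\|F_j\|_q\le C\sqrt{N_j}\,\gamma_j\,\epsilon\delta L^3\le CL^{-2}.$$
By Markov's inequality, $\Pr(|4KF_j|>1/8)\le(C/L)^q$, which is negligible. ∎

*Proof of Lemma 3.* Let $\bar\mu=\frac34\mu_0+\frac1{4K}\sum_{j\ge1}\mu_j$. Under the joint law of $\Xi$ and an independent $y\sim P_0$, consider the event that $\|u\|^2\le1.3$ and $|4KF_j|\le1/8$ for all $j\ge1$. Its complement has negligible probability. On this event, (5) and (6) give
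$$\tfrac34\tilde\mu_0\ge e^{-0.65}-\tfrac9{32}>0.$$
Everywhere, (6) gives $\frac34(\tilde\mu_0)_-\le\frac1{4K}\sum_j|1+4KF_j|$.

By Lemma 2 and Cauchy–Schwarz, both $\mathbb E(\tilde\mu_0)_-$ and $\mathbb E|\chi(4KF_j)-4KF_j|$ are negligible. Since $\mathbb E_0\tilde\mu_0=1$ and $\mathbb E_0F_j=0$, the expected total variation distance between $\bar\mu P_0$ and $P_u$ is negligible. The same holds for their $n$-fold products.

For a given $u$, use the following ordering rule.

1. Draw $\Xi$ conditionally on $u_J^K=u$.
2. Independently label each sample $y$. Use label $0$ with probability $3\mu_0(y)/(4\bar\mu(y))$, and label $j\ge1$ with probability $\mu_j(y)/(4K\bar\mu(y))$.
3. Sort by decreasing label, keeping the original order within each label.

If the samples come from $\bar\mu$, the label counts are multinomial and independent of $\Xi$. Given the counts and $\Xi$, the sorted stream has exactly the phase structure in the lemma. Averaging over $u\sim\nu$, the algorithm succeeds on it with probability at least $2/3-o(1)$. Now fix the best counts and random string. ∎

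The first phase requires an estimate on how much a short message can say about many scores at once.

**Lemma 8.** *Let $v_1,\dots,v_N$ be independent draws from $\nu$, with $p^4\le N\le p^C$, and let $s\ge1$. There is a function $\Lambda(v_1,\dots,v_N)$ with $\mathbb E\Lambda\le CL^5Ns\,n\delta^2/p$ such that the following holds. Fix the $v_\ell$. For any $n'\le n$ independent samples $y_t\sim P_0$, and any function $M$ of them with at most $2^s$ values,*
$$\mathbb E\sum_\ell\Big\|\mathbb E\Big[\sum_t\nabla f_{v_\ell}(y_t)\,\Big|\,M\Big]\Big\|^2\le\Lambda.$$

*Proof.* By the symmetry of $\nu$, it suffices to prove this with $R$ in place of $f$. The event $\max_{\ell,i}|v_{\ell i}|>1/L$ has negligible probability. On it, use the trivial bound $n\sum_\ell\mathbb E_0\|\nabla R_{v_\ell}\|^2$. Its contribution is negligible by Cauchy–Schwarz and the proof of Lemma 2. From now on assume $|v_{\ell i}|\le1/L$.

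*Step 1: decoupling.* For $\mathcal S\subseteq[p]$, define
$$\phi_\ell(y)=\prod_{j\notin\mathcal S}\big(2h_j(v_{\ell j})-1\big)-1,\qquad \phi=(\phi_\ell)_{\ell\le N}.$$
For uniformly random $\mathcal S$, (8) gives
$$\partial_iR_{v_\ell}=\mathbb E_{\mathcal S}\big[2\cdot\mathbf 1_{i\in\mathcal S}\,h_i'(v_{\ell i})\,\phi_\ell\big].$$
By Jensen's inequality we may fix $\mathcal S$ and average the resulting bounds. We may also condition on the $\sigma$-field $\mathcal F$ generated by all the $\Omega_t$ and all entries outside $\mathcal S$. The vectors $\phi(y_t)$ are then fixed, and the observed entries in $\mathcal S$ are independent standard Gaussians.

It remains to bound $\mathbb E\sum_{\ell}\sum_{i\in\mathcal S}U_{\ell i}(v_{\ell i})^2$, where
$$U_{\ell i}(b)=\sum_{t:\,i\in\Omega_t}\phi_\ell(y_t)\,\mathbb E[\psi_b(y_{ti})\mid M,\mathcal F].$$

*Step 2: the message.* Let
$$\Gamma=\max_{i\in\mathcal S}\Big\|\sum_{t:\,i\in\Omega_t}\phi(y_t)\phi(y_t)^\top\Big\|.$$
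Fix $|b|\le1/L$. The functions $\psi_b$ and $\partial_b\psi_b$ have Gaussian mean zero. They are bounded by $CL^2$ on $[-L,L]$, and their parts outside this interval have negligible second moment. Apply Fact A(ii) to the centered truncations, conditionally on $\mathcal F$. This gives
$$\mathbb E\Big[\sum_{\ell,i}\big(U_{\ell i}(b)^2+U_{\ell i}'(b)^2\big)\,\Big|\,\mathcal F\Big]\le CL^4s\,\Gamma.$$
Moreover,
$$U_{\ell i}(v_{\ell i})^2\le2U_{\ell i}(0)^2+\frac2L\int_{-1/L}^{1/L}U_{\ell i}'(b)^2\,db.$$
The desired quantity is therefore at most $CL^4s\,\mathbb E[\Gamma\mid v_1,\dots,v_N]$. This bound does not depend on $M$ and increases with $n'$. It remains to show that, for $n'=n$ and unconditioned $v_\ell\sim\nu$,
$$\mathbb E\Gamma\le CN(n\delta^2/p+L). \tag{9}$$
This suffices because $n\delta^2/p\ge1$.

*Step 3: moments.* For $h>0$ we have $(2h-1)^{2q}\le h^{4q}+\mathbf 1_{h<1/2}$. Together with (7) and Chebyshev's inequality, this gives
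$$\mathbb E(2h_j(v_j)-1)^{2q}\le1+C\delta q^2/p.$$
Hence $\|\phi_\ell\|_{2q}\le1+e^{C\delta q}\le C$, and
$$\mathbb E\max_t\|\phi(y_t)\|^2\le CNn^{1/q}\le CN.$$
For $i\in\mathcal S$, the event $i\in\Omega$ is independent of $\phi(y)$. Apply Fact C, with the $v_\ell$ fixed, to the block-diagonal matrices with blocks $\mathbf 1_{i\in\Omega_t}\phi(y_t)\phi(y_t)^\top$. Averaging over the $v_\ell$ gives
$$\mathbb E\Gamma\le2n\delta\,\mathbb E\|\mathbf K\|+CLN,\qquad \mathbf K=\mathbb E_0\,\phi\phi^\top. \tag{10}$$

*Step 4: the Gram matrix.* The $\phi_\ell$ are independent, identically distributed elements of $L^2(P_0)$ with bounded fourth moment. Computing the variance in Hilbert–Schmidt norm gives
$$\mathbb E\|\mathbf K\|=\mathbb E\Big\|\sum_\ell\phi_\ell\otimes\phi_\ell\Big\|\le N\|\mathbb E\,\phi_1\otimes\phi_1\|+C\sqrt N.$$
The norm on the right equals that of the positive operator on $L^2(\nu)$ with kernel
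$$\prod_{j\notin\mathcal S}\big(1+4\delta(e^{v_jv_j'}-1)\big)-1.$$

In coordinate $j$, let $T_j$ be the positive operator with kernel $e^{v_jv'_j}-1$, and let $\mathsf P_j$ be the projection onto constants. By (7) and symmetry, $\operatorname{tr}T_j\le C/p$ and $\langle1,T_j1\rangle\le C/p^2$. Positivity implies
$$T_j\preceq2\mathsf P_jT_j\mathsf P_j+2\mathsf P_j^\perp T_j\mathsf P_j^\perp\preceq\frac C{p^2}\mathsf P_j+\frac Cp\mathsf P_j^\perp.$$
Consequently
$$\bigotimes_j(\mathsf P_j+4\delta T_j)\preceq\bigotimes_j\Big(\big(1+\tfrac{C\delta}{p^2}\big)\mathsf P_j+\tfrac{C\delta}p\mathsf P_j^\perp\Big).$$
The right side is at most $1+C\delta/p$ on constants and at most $C\delta/p$ on their orthogonal complement. Subtracting the projection onto constants yields $\|\mathbb E\,\phi_1\otimes\phi_1\|\le C\delta/p$.

Since $\sqrt N\le N/p^2\le N\delta/p$, we obtain $\mathbb E\|\mathbf K\|\le CN\delta/p$. With (10), this proves (9). ∎

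*Proof of Lemma 4.* Differentiating in $r_{\ell,K}$ means differentiating in $\theta_\ell^K$ with $\theta_\ell^{K-1}$ fixed. Let $\nabla$ be the gradient in all these variables. Then $\nabla\mu_K=4K\nabla F_K+\mathcal E$, where $\mathbb E_0\mathcal E=0$. The error $\mathcal E$ is the centered version of $4K(\chi'(4KF_K)-1)\nabla F_K$. By Lemma 2 and Hölder's inequality, $\mathbb E\|\mathcal E\|^2$ is negligible.

As $\mu_K\ge1/2$, we can generate each sample by tossing a fair coin and drawing from $P_0$ on heads, or from the density $2\mu_K-1$ on tails. Let $\mathcal T$ be the set of heads. Given the sample, $t\in\mathcal T$ with probability $1/(2\mu_K(y_t))$. Therefore
$$\nabla\log\pi_K(M_K\mid\mathcal C_K)=\mathbb E\Big[\sum_t\frac{\nabla\mu_K(y_t)}{\mu_K(y_t)}\,\Big|\,M_K,\mathcal C_K\Big]=2\,\mathbb E\Big[\sum_{t\in\mathcal T}\nabla\mu_K(y_t)\,\Big|\,M_K,\mathcal C_K\Big].$$

Conditioning also on $\mathcal T$ and the samples outside it can only increase the second moment. After this conditioning, $M_K$ is a function of independent $P_0$ samples. The block of $\nabla F_K$ belonging to $\ell$ is $\tau$ times the last $d$ coordinates of $\nabla_vf_v$ at $v=u_\ell^K$. Lemma 8 with $N=N_K$ now gives
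$$\Phi_K\le CK^2\tau^2L^5s\,n\delta^2/p+o(1),$$
which is the claim. ∎

*Proof of Lemma 5.* Let $\mathbf g=(g_{\ell,j})_{\ell\in\mathcal L_j}$ and $\mathbf r=(r_{\ell,j})_{\ell\in\mathcal L_j}$. The pairs $(\mathcal C_j,\mathbf g)$ and $(\mathcal C_{j+1},\mathcal L_j)$ determine each other through
$$\mathbf r'=(r_{\ell,j+1})_{\ell\in\mathcal L_j}=\mathbf r-c_j\mathbf g.$$
Put $\sigma_j^2=\sum_{i\ge j}c_i^2$. Given $\mathcal C_j$, the vector $\mathbf g$ is Gaussian with mean $c_j\mathbf r/\sigma_j^2$ and covariance $(\sigma_{j+1}/\sigma_j)^2I$. Write $\varphi(\mathbf g\mid\mathbf r)$ for its density.

The density $\mu_j$ uses only $\mathcal L_j$, the $a_\ell$ and $g_{\ell,0},\dots,g_{\ell,j}$. With $\mathbf g$ fixed, the transition kernel $T$ of phase $j$ thus does not depend on $\mathbf r$. Suppressing the other variables,
$$\pi_j(\omega\mid\mathbf r)=\int\varphi(\mathbf g\mid\mathbf r)\sum_{\omega'}\pi_{j+1}(\omega'\mid\mathbf g,\ \mathbf r'=\mathbf r-c_j\mathbf g)\,T(\omega\mid\omega',\mathbf g)\,d\mathbf g.$$
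Differentiating gives
$$\nabla_{\mathbf r}\log\pi_j(M_j\mid\mathcal C_j)=\mathbb E\big[\nabla_{\mathbf r'}\log\pi_{j+1}(M_{j+1}\mid\mathcal C_{j+1})+\beta_jZ\ \big|\ M_j,\mathcal C_j\big].$$
Here $Z$ is standard Gaussian given $\mathcal C_j$, and $\beta_j=c_j/(\sigma_j\sigma_{j+1})$. Since $\prod_{i\ge2}\rho_i^2\ge2/3$, we have $\beta_j^2\le c_{j+1}^{-2}\le\frac32\,4^j$.

The list $\mathcal L_j$ is uniform in $\mathcal L_{j+1}$, given $(M_{j+1},\mathcal C_{j+1})$. The first term in the conditional expectation therefore has second moment $N_j\Phi_{j+1}$. By Fact A(i), the conditional expectation of the second term has second moment at most $2s\beta_j^2$. The triangle inequality gives
$$\sqrt{N_j\Phi_j}\le\sqrt{N_j\Phi_{j+1}}+\sqrt{3s\,4^j}.$$
Divide by $\sqrt{N_j}$. ∎

*Proof of Lemma 6.* Let $\theta=\theta_J^K=r_{J,1}$, and let $\mathcal C$ be $(\mathcal C_1,J)$ with $\theta$ removed. Then $\theta$ is standard Gaussian and independent of $\mathcal C$. The index $J$ is uniform in $\mathcal L_1$ given $(M_1,\mathcal C_1)$. Applying Fact B to each state's probability and summing gives
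$$I(\theta;M_1\mid\mathcal C)\le\Phi_1/2.$$

Let $|\theta|$ and $\sigma$ be the vectors of magnitudes and signs of $\theta$. Both $f_J^0$ and $\Delta$ are determined by $\mathcal C$, and $e_u$ is determined by $|\theta|$. Hence $\mu_0$ is determined by $(\mathcal C,|\theta|)$, which is independent of $\sigma$. By data processing,
$$I(\sigma;\hat u)\le I(\sigma;M_1\mid\mathcal C,|\theta|)\le I(\theta;M_1\mid\mathcal C)\le\Phi_1/2.$$

With probability $1-o(1)$, we have $\|u\|\le2$ and at most $0.1d$ coordinates satisfy $|\theta_i|<0.1$. On success, one of $\pm\hat u$ is within $\sqrt2\,\epsilon$ of $u/\|u\|$. A wrong sign at a coordinate with $|\theta_i|\ge0.1$ contributes at least $(0.05\tau)^2=25\epsilon^2/d$ to the squared distance. There are thus at most $0.08d$ such coordinates.

So with probability at least $0.6$, the last $d$ signs of $\hat u$ or of $-\hat u$ differ from $\sigma$ in at most $d/4$ places. If $\hat u$ and $\sigma$ were independent, this event would have probability at most $2e^{-d/8}$. Therefore
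$$I(\sigma;\hat u)\ge0.6\,(d/8-\log2)-\log2\ge d/20.\qquad∎$$

## C. PROOFS FOR THE UPPER BOUND

**Lemma 9.** *Let $y\sim P_u$ and $\|B\|\le c_0$, for a small absolute constant $c_0$.*

*(i) If $B$ has zero diagonal, then $\log\mathbb Ee^{y^\top By}\le C\delta^2\|B\|_F^2+C$.*

*(ii) If $B\succeq0$, then $\log\mathbb Ee^{y^\top By}\le C\delta\operatorname{tr}B+C$.*

*Proof.* We may assume $B$ is symmetric. Given $z$ and $\Omega$, the observed entries are Gaussian with identity covariance and a mean of norm at most $2$. Let $B_\Omega$ be the principal submatrix on $\Omega$. Separate the linear and quadratic terms by Cauchy–Schwarz, and diagonalize $B_\Omega$. This gives
$$\mathbb E[e^{y^\top By}\mid z,\Omega]\le C\exp(\operatorname{tr}B_\Omega+C\|B_\Omega\|_F^2).$$
Let $b_i=\mathbf 1_{i\in\Omega}$, so that $\mathbb Ee^{b_ix}\le e^{2\delta x}$ for $0\le x\le1$. In case (ii) the exponent is at most $2\sum_ib_iB_{ii}$, which proves the claim.

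In case (i) the exponent is $C\sum_{i\ne j}b_ib_jB_{ij}^2$. Apply Jensen's inequality over a random bipartition of the coordinates. Since all terms are nonnegative, the expectation is at most $\mathbb E\exp(4C\sum_{i,j}b_ib_j'B_{ij}^2)$, for an independent copy $b'$. Every row and column of $(B_{ij}^2)$ sums to at most $c_0^2$. We may therefore apply the Bernoulli bound first to $b$ and then to $b'$. The result is $\exp(16C\delta^2\|B\|_F^2)$. ∎

*Proof of Lemma 7.* By Lemma 9(ii) and Fact D, with probability $1-o(1)$,
$$\max_t\|y_t\|^2\le CL\delta p,\qquad \|S\|\le5. \tag{11}$$
This event does not depend on the order. On it, $\eta\|A_t\|\le\eta\|y_t\|^2/(n\delta^2)\le1$. The assumption on $n$ also gives
$$\eta^2Lp/(n\delta^2)\le1. \tag{12}$$

*The potential.* Put $\tilde V^j=2^{j-m}V^j$ and $X=(\eta/\kappa)H$. Define
$$\mathsf h(X)=\max_{\|Y\|\le\eta}\big(\langle Y,X\rangle-\tfrac12\|Y\|_F^2\big),\qquad \Psi=\sum_j\|\tilde V^j\|_F^2+\mathsf h(X).$$
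The maximizer $Y$ is the Frobenius projection of $X$ onto $\{\|Y\|\le\eta\}$. It is the gradient of $\mathsf h$ and is 1-Lipschitz in $X$. Also $\mathsf h(X)\ge\frac12\|Y\|_F^2$, and $\mathsf h(X)=\frac12\|X\|_F^2$ whenever $\|X\|\le\eta$. Initially $\Psi_0=4^{-m}p\le1$.

*One step.* Write $A=A_t$, and evaluate $V$ and $Y$ before the step. By (2), the stacked matrix $\tilde V$ is multiplied by $\exp(\eta\tilde Z\otimes A)$. Here $\tilde Z$ has entries $2$ just below the diagonal, $-\frac12$ just above it, and zeros elsewhere. Put $\zeta^2=\sum_j\|A\tilde V^j\|_F^2$.

Diagonalize $A$ and expand the exponential, using $\eta\|A\|\le1$. The increase in $\sum_j\|\tilde V^j\|_F^2$ is at most
$$\eta\Big\langle A,\ 2\sum_{j,j'}\tilde Z_{jj'}\tilde V^j(\tilde V^{j'})^\top\Big\rangle+C\eta^2\zeta^2.$$
The same expansion and (4) show that $X$ increases by $\eta A(V^m+E')$, where $\|E'\|_F\le C\eta\zeta$. By the smoothness of $\mathsf h$, its increase is at most
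$$\eta\langle A,Y(V^m)^\top\rangle+C\eta^2(\|AY\|_F^2+\zeta^2).$$
Adding the two bounds,
$$\Psi_t\le\Psi_{t-1}+\eta\langle A_t,B_t\rangle+C\eta^2\operatorname{tr}(A_tB_t'A_t), \tag{13}$$
where
$$B_t=2\sum_{j,j'}\tilde Z_{jj'}\tilde V^j(\tilde V^{j'})^\top+Y(V^m)^\top,\qquad B_t'=YY^\top+\sum_j\tilde V^j(\tilde V^j)^\top.$$
These matrices depend only on earlier samples. Since $\|\tilde V^j\|\le2^{j-m}$, they always satisfy
$$\|B_t\|\le C\eta,\qquad \|B_t\|_F^2\le C\Psi_{t-1},\qquad \|B_t'\|\le C\eta^2,\qquad \operatorname{tr}B_t'\le2\Psi_{t-1}.$$

*All orders at once.* Let $B_t^\circ$ be the off-diagonal part of $B_t$, and let $B_t''=B_t'+\mathrm{diag}(B_t')$. Then
$$\langle A_t,B_t\rangle=\frac{y_t^\top B_t^\circ y_t}{n\delta^2},\qquad \operatorname{tr}(A_tB_t'A_t)\le\frac{2\|y_t\|^2}{n^2\delta^4}\,y_t^\top B_t''y_t. \tag{14}$$

Under any fixed permutation the samples are independent. Lemma 9, applied to $cB_t^\circ/\eta$ and $cB_t''/\eta^2$, then gives two exponential supermartingales. By Ville's maximal inequality, except with probability $2n^{-2n}$, for all $T\le n$,
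$$\sum_{t\le T}y_t^\top B_t^\circ y_t\le\frac{C\delta^2}\eta\sum_{t<T}\Psi_t+C\eta\,nL,\qquad \sum_{t\le T}y_t^\top B_t''y_t\le C\delta\sum_{t<T}\Psi_t+C\eta^2nL.$$
A union bound makes these inequalities hold for all $n!$ permutations with probability $1-o(1)$.

Combining them with (11)–(14) gives, in every order,
$$\Psi_T\le\frac{C\eta^2L}{\delta^2}+\frac Cn\sum_{t<T}\Psi_t.$$
By the discrete Gronwall inequality, $\Psi_n\le C\eta^2L/\delta^2$.

Finally, (3) and (11) give $\|H\|\le6\le\kappa$ at the end of the stream. Thus $\|X\|\le\eta$, and
$$\|H\|_F^2=\frac{2\kappa^2}{\eta^2}\,\mathsf h(X)\le\frac{CL^3}{\delta^2}.\qquad∎$$
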